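\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\pr}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

\title{Mixed power variations along all uniform partitions:\\ joint Gaussian approximation and exact almost sure behaviour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixed power variations of a Wiener process and an independent fractional Brownian motion on the partitions $\{i/n\}$ of $[0,1]$, for all $n$ simultaneously. For non-critical values of the Hurst parameter, and after explicit terms are subtracted, the whole tail of this sequence is asymptotically Gaussian, uniformly over infinite-dimensional rectangles. This yields a two-term law of the logarithm, whose leading constant is strictly smaller than the standard deviation in the central limit theorem. At the critical values a law with a triple logarithm holds instead. As an application we find the exact rate of strong consistency of an estimator of the Hurst parameter.

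\smallskip\noindent
\textbf{MSC 2020:} 60G22, 60F05, 60F15, 60H07, 62M09.
\end{abstract}

\section{Introduction}

A fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$ is a centered Gaussian process $B$ with $B_0=0$ and $\E(B_t-B_{t'})^2=|t-t'|^{2H}$. Adding an independent Wiener process $W$ gives the mixed model \cite{Ch}
\begin{equation}\label{model}
M_t=aB_t+bW_t,\qquad t\in[0,1].
\end{equation}
Estimation in this model leads to the mixed power variations
\[
S_n^{H,p,r}=\sum_{i=0}^{n-1}\Big(n^{rH+p/2}(\Delta_i^nW)^p(\Delta_i^nB)^r-\mu_p\mu_r\Big),
\]
where $\Delta_i^nX=X_{(i+1)/n}-X_{i/n}$ and $\mu_p$ is the $p$th standard Gaussian moment. Dozzi, Mishura and Shevchenko \cite[Theorem 2.1]{DMS} found the limit law of $S_n^{H,p,r}$ for all $H,p,r$. They also bounded it almost surely, up to a factor $n^\eps$ \cite[Proposition 2.1]{DMS}.

Their theorem concerns one partition at a time. Our aim is to replace it by a limit theorem for the entire sequence $(S_n^{H,p,r})_{n\ge N}$, strong enough to determine the exact almost sure behaviour. The answer is not the one suggested by the one-dimensional limit law. For instance, $\sqrt n\,(\sum_i(\Delta_i^nW)^2-1)\Rightarrow N(0,2)$, whereas we show that
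\begin{equation}\label{levy}
\limsup_{n\to\infty}\frac{\sqrt n\,\big(\sum_{i<n}(\Delta_i^nW)^2-1\big)-\sqrt{\frac43\log n}}{\sqrt{\log\log n}}=\sqrt{\frac83}\quad\text{a.s.}
\end{equation}
The reason is that the variance splits as $2=\frac23+\frac43$. The first part is renewed at every step $n\to n+1$, and its correlations are governed by common divisors. The second part varies continuously with $\log n$. We are not aware of an earlier proof even of the special case \eqref{levy}.

Limit laws for a single partition go back to \cite{BM,DM,Ta}, and to \cite{Ar94} for Gaussian vectors. Later refinements include error bounds \cite{BN,NP} and an asymptotic expansion for the quadratic variation of \eqref{model} \cite{TY}. In the non-central case, $L^2$ convergence was proved in \cite{NNT} and its rate was bounded in \cite{BN}. Related $L^2$ expansions for sliding increments are given in \cite{MR}. The variance $4/3$ is familiar from subsampled realized variance \cite{ZMA}.

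On the almost sure side, conditions for convergence of quadratic variations are given in \cite{Du,Vi}. Laws of the iterated logarithm are known for a fixed mesh and a growing time horizon \cite{Ar99,APP}. They do not transfer to our setting, because self-similarity identifies the two schemes for each $n$ separately but not jointly. Arrays with independent rows obey a law of the single logarithm with the full variance \cite{HW}, but our rows are strongly dependent.

Our comparison with a Gaussian sequence adapts the method of \cite{CCK,NPV} and especially of Koike \cite{Ko}, who treated finitely many Wiener functionals. We let the smoothing depend on the coordinate, which allows infinitely many. The main work is then to obtain estimates that are uniform over all pairs of partitions.

Section~\ref{sec2} contains the weak result, the almost sure results and the critical case, in this order. Section~\ref{sec3} applies them to the estimation of $H$.

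\section{Asymptotic behaviour of the sequence of mixed power variations}\label{sec2}

We take $W$ and $B$ to be defined on $\R$. For $\la>0$ put
\[
\xi_\la(t)=\la^{1/2}(W_{t+1/\la}-W_t),\qquad \zeta_\la(t)=\la^H(B_{t+1/\la}-B_t).
\]
Let $\He_k$ be the monic Hermite polynomials. Fix any polynomial
\[
f(x,y)=\sum_{k+l\ge1}c_{kl}\He_k(x)\He_l(y)
\]
of degree at least $2$, and set $S_n=\sum_{i=0}^{n-1}f(\xi_n(i/n),\zeta_n(i/n))$. The choice $c_{kl}=\binom pk\binom rl\mu_{p-k}\mu_{r-l}$ gives $S_n^{H,p,r}$. (In degree one the sum telescopes.) Positive constants $C,c,\delta$ may depend on $H$ and $f$ and may change from line to line. The letter $\vartheta$, with or without indices, denotes standard Gaussian variables independent of each other and of everything else.

We first separate the terms that do not fluctuate with $n$. Let
\[
\alpha=H(2H-1),\qquad \kappa_q=\tfrac12-q(1-H),\qquad \mathcal Q=\{q\ge2:\kappa_q>0\}.
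\]
The set $\mathcal Q$ is finite, and it is empty for $H\le3/4$. For $q\in\mathcal Q$ and a bounded interval $J$, the Hermite variable $Z_q(J)$ is the $L^2$ limit of
\[
\sum_{J'\in\pi}|J'|^{1/2+\kappa_q}\,\He_q\big(|J'|^{-H}B(J')\big)
\]
as the mesh of the partition $\pi$ of $J$ tends to zero; here $B(J')$ is the increment over $J'$. To see that the limit exists, note that the covariance of two such sums is
\begin{equation}\label{avg}
q!\,\alpha^q\iint_{J^2}\phi(t,t')^q\,dt\,dt',
\end{equation}
where $\phi$ is the average of $|t-t'|^{2H-2}$ over the cells of the product partition. These averages converge in $L^q(J^2)$, since $\kappa_q>0$. Clearly $Z_q(J)$ is additive in $J$. We write $Z_q=Z_q([0,1])$.

Define
\[
\Xi_\la(t)=f(\xi_\la(t),\zeta_\la(t))-c_{10}\xi_\la(t)-c_{01}\zeta_\la(t)-\sum_{q\in\mathcal Q}c_{0q}\la^{1/2+\kappa_q}Z_q([t,t+1/\la])
\]
and $F_n=n^{-1/2}\sum_{i=0}^{n-1}\Xi_n(i/n)$. Then we have the identity
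\begin{equation}\label{exp}
S_n=c_{10}n^{1/2}W_1+c_{01}n^HB_1+\sum_{q\in\mathcal Q}c_{0q}n^{1/2+\kappa_q}Z_q+n^{1/2}F_n,
\end{equation}
so it remains to describe $(F_n)$. We call $(H,f)$ \emph{critical} if $\kappa_q=0$ and $c_{0q}\ne0$ for some $q\ge2$. This requires $H=1-1/(2q)$.

\subsection{Weak behaviour}

Let $(n,m)$ and $[n,m]$ denote the greatest common divisor and the least common multiple. Put $R_{\la,\la'}(t)=\E[\Xi_\la(t)\Xi_{\la'}(0)]$ and
\begin{equation}\label{K}
\begin{gathered}
K(n,m)=\frac{\sqrt{nm}}{[n,m]}\sum_{k\in\Z}R_{n,m}\Big(\frac k{[n,m]}\Big),\qquad
K_0(\la,\la')=\sqrt{\la\la'}\int_\R R_{\la,\la'}(t)\,dt,\\
K_1=K-K_0 .
\end{gathered}
\end{equation}
By self-similarity these kernels are homogeneous of degree zero. Their diagonal values are
\[
\sigma^2=\sum_{k\in\Z}R_{1,1}(k),\qquad s^2=\int_\R R_{1,1}(t)\,dt,\qquad \tau^2=\sigma^2-s^2 .
\]

\begin{theorem}\label{weak}
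Let $(H,f)$ be non-critical.
\begin{itemize}
\item[(i)] The series and integrals in \eqref{K} converge absolutely, the kernels $K_0$ and $K_1$ are positive semidefinite, and $s>0$, $\tau>0$. For $\la\ge1$ and $n\ge m$,
\begin{equation}\label{Kb}
|K_0(\la,1)|\le C\la^{-\delta},\qquad s^2-K_0(\la,1)\le C(\la-1)^\delta,\qquad |K_1(n,m)|\le C\Big(\frac{(n,m)}n\Big)^\delta .
\end{equation}
\item[(ii)] Let $G$ be a continuous centered stationary Gaussian process with covariance $K_0(2^t,2^{t'})$. Let $(A_n)$ be an independent centered Gaussian sequence with covariance $K_1$, and set $\widetilde F_n=A_n+G(\log_2n)$. Then for all $N\ge1$
\begin{equation}\label{rect}
\sup\big|\pr(y_n\le F_n\le z_n\ \forall n\ge N)-\pr(y_n\le\widetilde F_n\le z_n\ \forall n\ge N)\big|\le CN^{-\delta},
\end{equation}
where the supremum is over all sequences $y_n\in[-\infty,\infty)$, $z_n\in(-\infty,\infty]$.
\item[(iii)] $(W_1,B_1,F_n)\Rightarrow(W_1,B_1,\sigma\vartheta)$ as $n\to\infty$.
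\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{exp}, part (iii) and Theorem~\ref{crit} below give every case of \cite[Theorem 2.1]{DMS}. When the limit there is $c_{01}B_1$ or the Rosenblatt variable $c_{02}Z_2$, they also give all further terms, down to a Gaussian remainder. Part (ii) shows that $(F_n,F_{n+1},\dots)$ converges in law to the exchangeable sequence $(s\vartheta+\tau\vartheta_j)_{j\ge0}$. It also shows that, for every deterministic sequence $(z_n)$,
\[
\pr(F_n>z_n\text{ infinitely often})=\pr(\widetilde F_n>z_n\text{ infinitely often}).
\]
We do not optimize $\delta$.
\end{remark}

\begin{remark}
If no $Z_q$ occurs in \eqref{exp}, then
\[
R_{1,1}(t)=\sum_{k+l\ge2}k!\,l!\,c_{kl}^2\,\rho_{1/2}(t)^k\rho_H(t)^l,\qquad
\rho_H(t)=\tfrac12\big(|t+1|^{2H}+|t-1|^{2H}\big)-|t|^{2H}.
\]
For $f=x^2-1$ we have $R_{n,m}(t)=2nm\,|[t,t+1/n]\cap[0,1/m]|^2$. Integrating and summing this piecewise quadratic function gives, for $n\ge m$,
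\begin{equation}\label{KW}
K_0(n,m)=2\Big(\frac mn\Big)^{1/2}-\frac23\Big(\frac mn\Big)^{3/2},\qquad K_1(n,m)=\frac{2\,(n,m)^2}{3\,m^{1/2}n^{3/2}} .
\end{equation}
In particular $s^2=4/3$ and $\tau^2=2/3$.
\end{remark}

The proof uses three standard facts; see \cite[Chapters 2, 5, 6]{NP}. Let $\mathfrak H$ be the underlying Gaussian Hilbert space, and let $I(u)$ be the multiple integral of $u\in\mathfrak H^{\otimes q}$. Put $\Gamma(X,X')=\langle -DL^{-1}X,DX'\rangle$, where $D$ is the Malliavin derivative and $L$ the Ornstein--Uhlenbeck generator.

First, all $L^l$ norms, $2\le l<\infty$, are equivalent on a finite sum of chaoses. Second, for symmetric kernels $u,u'$ of orders $q,q'\ge1$, the product formula gives
\begin{equation}\label{gamma}
\big\|\Gamma(I(u),I(u'))-\E[I(u)I(u')]\big\|_2\le C\sum_{1\le\nu\le q\wedge q',\ 2\nu<q+q'}\|u\otimes_\nu u'\| .
\end{equation}
Third, let $X$ be a finite centered vector in a finite sum of chaoses, let $\widetilde X$ be an independent centered Gaussian vector, and put $E_{nm}=\Gamma(X_n,X_m)-\E[\widetilde X_n\widetilde X_m]$. For smooth $\Phi$ with bounded derivatives, integration by parts gives
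\begin{equation}\label{interp}
\E\Phi(X)-\E\Phi(\widetilde X)=\frac12\int_0^1\sum_{n,m}\E\big[\partial_{nm}\Phi(\sqrt t\,X+\sqrt{1-t}\,\widetilde X)\,E_{nm}\big]\,dt .
\end{equation}

\begin{lemma}\label{comp}
Let $X_n$ be centered variables in a fixed finite sum of chaoses, indexed by a subset of $\mathbb N$. Let $(\widetilde X_n)$ be centered Gaussian, and suppose that $\|E_{nm}\|_2\le C(n\vee m)^{-\delta}$. Then, with $\gamma=\delta/8$ and uniformly in $(y_n)$, $(z_n)$,
\[
\pr(y_n\le X_n\le z_n\ \forall n\ge N)\le\pr(y_n-n^{-\gamma}\le\widetilde X_n\le z_n+n^{-\gamma}\ \forall n\ge N)+C'N^{-\gamma}.
\]
The same holds with $X$ and $\widetilde X$ interchanged. Consequently, for deterministic $z_n\in\R$, $w_n\ge1$ and $x\in\R$, if $\limsup(\widetilde X_n-z_n)/w_n$ along a deterministic subsequence is a.s.\ at most $x$ (respectively, at least $x$), then the same is true for $X$.
\end{lemma}

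\begin{proof}
We may consider finitely many indices $n\ge N$, provided that the bound does not depend on their number. Put
\[
e_n^+=e^{n^{2\gamma}(x_n-z_n)-n^\gamma/2},\qquad e_n^-=e^{n^{2\gamma}(y_n-x_n)-n^\gamma/2},\qquad
\Phi(x)=\Big(1+\sum_n(e_n^++e_n^-)\Big)^{-1}.
\]
On the rectangle, $\Phi\ge1-2\sum_{n\ge N}e^{-n^\gamma/2}$. Outside the enlarged rectangle, $\Phi\le e^{-N^\gamma/2}$. Moreover,
\[
(nm)^{-2\gamma}\partial_{nm}\Phi=2\Phi^3(e_n^+-e_n^-)(e_m^+-e_m^-)-\mathbf 1_{n=m}\Phi^2(e_n^++e_n^-),
\]
so $\sum_{n,m}(nm)^{-2\gamma}|\partial_{nm}\Phi|\le3$. Take $l\ge2\vee(8/\delta)$. By \eqref{interp} and the equivalence of norms,
\[
|\E\Phi(X)-\E\Phi(\widetilde X)|\le\tfrac32\,\E\max_{n,m}(nm)^{2\gamma}|E_{nm}|
\le C\Big(\sum_{n\ge N}n^{1-l\delta/2}\Big)^{1/l}\le CN^{-\delta/4}.
\]
This proves both inequalities. For the last assertion, apply them to the events $\{X_n\le z_n+(x\pm\eps)w_n\ \forall n\ge N\}$, which increase with $N$, and let $N\to\infty$.
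\end{proof}

We now introduce the pieces from which $F_n$ is built. For $H\ge3/4$ we use, besides $\xi$ and $\zeta$, the second difference
\[
\eta_\la(t)=\la^H\big(2B_{t+1/(2\la)}-B_t-B_{t+1/\la}\big).
\]
A \emph{word} $\om$ is a string of $|\om|\ge2$ letters from $\{\xi,\zeta,\eta\}$. It is \emph{short-range} if it contains $\xi$ or $\eta$, or if $\kappa_{|\om|}<0$. Let $h^\om_\la(t)\in\mathfrak H^{\otimes|\om|}$ be the tensor product of its letters, evaluated at $(\la,t)$, and put
\[
u_n^\om=n^{-1/2}\sum_{i=0}^{n-1}h_n^\om(i/n),\qquad Y_n^\om=I(u_n^\om),\qquad \theta=\min(H,1-H).
\]

\begin{lemma}\label{cross}
Let $\om$ be short-range and let $\om'$ be any word of the same length. For $\la\ge\la'$ and $t\in\R$,
\[
\sum_{x\in t+\Z/\la}(1+\la'|x|)^\delta\,\big|\langle h^\om_\la(x),h^{\om'}_{\la'}(0)\rangle\big|\le C(\la/\la')^{1/2-\delta}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\la'=1$. The inner product is a product of covariances, one for each letter of $\om$. Put $H'=1/2$ for the letter $\xi$ and $H'=H$ otherwise. Each factor is $\la^{H'}$ times a difference over $[x,x+1/\la]$ of a function
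\[
\psi(x)=\sum_{z\in\{0,1/2,1\}}b_z|x-z|^{2H'},\qquad \sum_zb_z=0 .
\]
The difference is of first order for $\xi,\zeta$ and of second order for $\eta$. At infinity, $\psi'=O(|x|^{2H'-2})$ and $\psi''=O(|x|^{2H'-3})$; for $H'=1/2$ the function $\psi'$ has compact support. Since $\psi$ is H\"older continuous of order $\min(2H',1)$, every factor is at most $C\la^{-\theta}$ in absolute value.

If some letter has $H'\le1/2$, then $\int(1+|x|)^\delta|\psi'|\,dx<\infty$. The weighted sum of this factor is thus at most $C\la^{1/2}$, and a second factor contributes $\la^{-\theta}$.

If some letter is $\eta$, its factor is bounded by $\la^{H-1}\int_x^{x+1/\la}|\psi''|$. Since $\int(1+|x|)^\delta|\psi''|\,dx<\infty$, the weighted sum is bounded.

Otherwise $H>1/2$ and $\om$ consists of $q$ letters $\zeta$, with $\kappa_q<0$. Each factor is bounded by $C\la^{H-1}(1+|x|)^{2H-2}$. As $q(2-2H)>1$, the weighted sum is at most $C\la^{1-q(1-H)}=C\la^{1/2+\kappa_q}$.
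\end{proof}

For $u\in\mathfrak H^{\otimes q}$, each splitting of the $q$ positions into two nonempty groups turns $u$ into a bilinear form. Let $\op u$ be the largest of the norms of these forms. Then
\begin{equation}\label{opc}
\|u\otimes_\nu u'\|\le\op u\,\|u'\|\qquad\text{for }1\le\nu<q .
\end{equation}
Define $K^{\om\om'},K_0^{\om\om'},K_1^{\om\om'}$ by \eqref{K}, with $R$ replaced by
$R^{\om\om'}_{\la,\la'}(t)=\E[I(h_\la^\om(t))I(h^{\om'}_{\la'}(0))]$.

\begin{lemma}\label{words}
Let $\om,\om'$ be short-range.
\begin{itemize}
\item[(a)] $\|u_n^\om\|\le C$ and $\op{u_n^\om}\le Cn^{-\delta}$.
\item[(b)] $\|\Gamma(Y_n^\om,Y_m^{\om'})-K^{\om\om'}(n,m)\|_2\le C(n\vee m)^{-\delta}$.
\item[(c)] For $\la\ge1$ and $n\ge m$,
\begin{gather*}
|K_0^{\om\om'}(\la,1)|\le C\la^{-\delta},\qquad |K_0^{\om\om}(\la,1)-K_0^{\om\om}(1,1)|\le C(\la-1)^\delta,\\
|K_1^{\om\om'}(n,m)|\le C\big((n,m)/n\big)^\delta .
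\end{gather*}
The kernels $K^{\om\om'}$ and $K_0^{\om\om'}$ remain bounded if $R^{\om\om'}$ is replaced by its absolute value.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound follows from Lemma~\ref{cross}. On the grid, each letter has autocovariance $O((1+|k|)^{-v})$ at lag $k$, where we can take $v=2-2H$ for $\zeta$ and $v=1$ for $\xi,\eta$. In a short-range word these exponents sum to more than $1$. Hence, for any splitting $h_n^\om(i/n)=x_i\otimes x_i'$, there are $v,v'\in(0,1)$ with $v+v'>1$ and
\[
|\langle x_i,x_j\rangle|\le C(1+|i-j|)^{-v},\qquad |\langle x'_i,x'_j\rangle|\le C(1+|i-j|)^{-v'} .
\]
The two Gram matrices have norms $O(n^{1-v})$ and $O(n^{1-v'})$. By the Cauchy--Schwarz inequality, the bilinear form has norm $O(n^{(1-v-v')/2})$.

(b) Permuting the letters preserves the short-range property, so symmetrization does not affect our estimates. In particular, $R=R^{\om\om'}$ satisfies the bound of Lemma~\ref{cross}. The right-hand side of \eqref{gamma} is symmetric, so we may assume $n\ge m$.

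The numbers $i/n-j/m$, with $i\in\Z$ and $0\le j<m$, cover $\Z/[n,m]$ exactly $(n,m)$ times. Therefore
\begin{equation}\label{double}
K^{\om\om'}(n,m)=(nm)^{-1/2}\sum_{j=0}^{m-1}\sum_{i\in\Z}R_{n,m}(i/n-j/m).
\end{equation}
The part with $0\le i<n$ equals $\E[Y_n^\om Y_m^{\om'}]$. For the other $i$ we have $m|i/n-j/m|\ge\min(j,m-j)$. By Lemma~\ref{cross}, they contribute at most
\[
C(nm)^{-1/2}(n/m)^{1/2-\delta}m^{1-\delta}=Cn^{-\delta}.
\]
It remains to bound the contractions in \eqref{gamma}. For $\nu<|\om|$ they are $O(n^{-\delta})$ by (a) and \eqref{opc}. Let $\nu=|\om|<|\om'|$. Then (a) and \eqref{opc} give the bound $Cm^{-\delta}$. The triangle inequality and Lemma~\ref{cross}, applied to the contracted letters of $\om'$, give the bound $C(m/n)^\delta$. The geometric mean of these two bounds is $Cn^{-\delta/2}$.

(c) The first bound and the last assertion follow from Lemma~\ref{cross}, using \eqref{double} or integrating over $t\in[0,1/\la]$.

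For $\la\in(1,2]$ we have $\|h_\la^\om(t)-h_1^\om(t)\|\le C(\la-1)^\theta$. Splitting the integral at $|t|=T$ bounds the second quantity by $CT(\la-1)^\theta+CT^{-\delta}$. Take $T=(\la-1)^{-\theta/2}$. For $\la>2$ the second bound follows from the first.

For the third bound put $\la=n/m$, $\eps=(n,m)/n$ and
\[
P(t)=\la^{-1/2}\sum_{i\in\Z}R_{\la,1}(t+i/\la).
\]
This function has period $1/\la$, which is a multiple of $\eps$. Its mean over a period is $K_0^{\om\om'}(n,m)$, and its mean over the points of $\eps\Z$ in a period is $K^{\om\om'}(n,m)$. If $\la>\eps^{-\theta}$, the bound $|P|\le C\la^{-\delta}$ suffices.

Let $\la\le\eps^{-\theta}$ and $|t-t'|\le\eps$. By stationarity,
\[
|R_{\la,1}(t)-R_{\la,1}(t')|\le C\|h_1^{\om'}(-t)-h_1^{\om'}(-t')\|\le C\eps^\theta .
\]
Use this for the terms with $|t+i/\la|\le T$, where $T\ge2$, and Lemma~\ref{cross} for the others. We get $|P(t)-P(t')|\le C\la^{1/2}T\eps^\theta+CT^{-\delta}$. The choice $T=2\eps^{-\theta/4}$ completes the proof.
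\end{proof}

\begin{proof}[Proof of Theorem~\ref{weak}]
\emph{Reduction to short-range words.} We have $\He_k(\xi)\He_l(\zeta)=I(\xi^{\otimes k}\otimes\zeta^{\otimes l})$. In the non-critical case all such words occurring in $\Xi$ are short-range, except those with $k=0$ and $l=q\in\mathcal Q$.

To treat these, note that $\zeta_\la(t)+\eta_\la(t)=2^{1-H}\zeta_{2\la}(t)$ and $\zeta_\la(t)-\eta_\la(t)=2^{1-H}\zeta_{2\la}(t+\frac1{2\la})$. Hence
\begin{equation}\label{haar}
\zeta_\la(t)^{\otimes q}-2^{-1/2-\kappa_q}\Big(\zeta_{2\la}(t)^{\otimes q}+\zeta_{2\la}\big(t+\tfrac1{2\la}\big)^{\otimes q}\Big)=-\sum_{\om\in\mathcal E_q}h_\la^\om(t),
\end{equation}
where $\mathcal E_q$ consists of the words of length $q$ in $\zeta,\eta$ with a positive even number of letters $\eta$. These words are short-range. Iterating \eqref{haar} and using the definition of $Z_q$, we obtain in $L^2$
\begin{equation}\label{series}
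\Xi_\la(t)=\sum_\om\sum_{j\ge0}d_{\om j}\,2^{-j/2}\sum_{i=0}^{2^j-1}I\Big(h^\om_{2^j\la}\big(t+\tfrac i{2^j\la}\big)\Big),
\qquad F_n=\sum_{\om,j}d_{\om j}Y^\om_{2^jn}.
\end{equation}
Here $\om$ runs over finitely many short-range words. For $\om\in\mathcal E_q$ we have $d_{\om j}=-c_{0q}2^{-j\kappa_q}$, and for the other words only $j=0$ occurs. Thus $|d_{\om j}|\le C2^{-cj}$.

\emph{The kernels.} Substitute \eqref{series} into \eqref{K}, writing $K$ as in \eqref{double}. By Lemma~\ref{words}(c) everything converges absolutely, and
\begin{equation}\label{Kser}
K(n,m)=\sum d_{\om j}d_{\om'j'}K^{\om\om'}(2^jn,2^{j'}m).
\end{equation}
The same formula holds for $K_0$ and $K_1$. Multiplying the arguments by $2^j$ and $2^{j'}$ increases the ratios $\min/\max$ and $\gcd/\max$ at most $2^{j+j'}$ times. So the first and third bounds in \eqref{Kb} follow from Lemma~\ref{words}(c) with $\delta<c$.

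Put $\bar F_\la=\la^{1/2}\int_0^1\Xi_\la(t)\,dt$. By scaling and dominated convergence, as $k\to\infty$,
\[
\E[F_{kn}F_{km}]\to K(n,m),\qquad \E[F_{kn}\bar F_{km}]\to K_0(n,m),\qquad \E[\bar F_{k\la}\bar F_{k\la'}]\to K_0(\la,\la').
\]
Thus $K_0$ and $K_1$ are the limit covariances of $\bar F_{k\la}$ and $F_{kn}-\bar F_{kn}$, and so are positive semidefinite. In the same way, $K_0^{\om\om'}(\la,\la')$ is positive semidefinite on pairs $(\om,\la)$. The triangle inequality for the associated seminorm gives
\[
\big(s^2-K_0(\la,1)\big)^{1/2}\le\sum_{\om,j}|d_{\om j}|\,\big(K_0^{\om\om}(1,1)-K_0^{\om\om}(\la,1)\big)^{1/2}.
\]
This proves the second bound in \eqref{Kb}. In particular, $G$ has a continuous version.

\emph{Positivity.} The components of $\Xi$ coming from different $(k,l)$ are orthogonal. So we may assume that $f=\He_k(x)\He_l(y)$, with $q=k+l\ge2$. Let $\chi(x)=\int_0^1e^{\mathrm itx}dt$. By the spectral representations of $W$ and $B$, the stationary process $\Xi_1$ has spectral density
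\[
g(z)=c\int_{\R^{q-1}}\Big|\prod_{i=1}^q\chi(x_i)-\iota\chi(z)\Big|^2\prod_{i>k}|x_i|^{1-2H}\,dx_1\cdots dx_{q-1},\qquad x_q=z-\sum_{i<q}x_i .
\]
Here $\iota=1$ if $k=0$ and $l\in\mathcal Q$, and $\iota=0$ otherwise. (The spectral kernels of the sums defining $Z_q$ converge pointwise to $\chi(x_1+\dots+x_q)$.)

The continuous function $\prod\chi(x_i)$ is not constant on any hyperplane $\sum x_i=z$. By Fatou's lemma, $g$ is bounded away from zero near every point. By the previous step,
\[
s^2=\lim_{n\to\infty}\frac1n\int\Big|\int_0^ne^{\mathrm itz}dt\Big|^2g(z)\,dz,\qquad
\tau^2=\lim_{n\to\infty}\frac1n\int\Big|\sum_{j=0}^{n-1}e^{\mathrm ijz}-\int_0^ne^{\mathrm itz}dt\Big|^2g(z)\,dz .
\]
For large $n$, the first integrand is at least $cn^2$ on $|z|\le1/n$, and the second is at least $cn^2$ on $|z-2\pi|\le1/n$. Hence $s,\tau>0$, and (i) is proved.

\emph{Gaussian approximation.} By \eqref{series}, \eqref{Kser} and Lemma~\ref{words}(b),
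\[
\|\Gamma(F_n,F_m)-K(n,m)\|_2\le C(n\vee m)^{-\delta}.
\]
Since $\widetilde F$ has covariance $K$, Lemma~\ref{comp} applies to $F$ and $\widetilde F$.

To remove the enlargement we use Nazarov's inequality \cite[Theorem 1]{CCK2}: if $X$ is a centered Gaussian vector in $\R^d$ with all variances at least $\sigma^2$, then, with coordinatewise inequalities,
\[
\pr(X\le x+\eps)-\pr(X\le x)\le\eps\sigma^{-1}\big(\sqrt{2\log d}+2\big).
\]
If $\widetilde F$ lies in the enlarged rectangle but not in the original one, then the same happens within some block $2^j\le n<2^{j+1}$. Apply the inequality to the vector $(\widetilde F_n,-\widetilde F_n)$ of each block. The total probability is at most
\[
C\sum_{j\ge\lfloor\log_2N\rfloor}2^{-\gamma j}\sqrt{j+1}\le CN^{-\gamma/2}.
\]
This gives one half of \eqref{rect}. The other half follows in the same way, starting from the endpoints $y_n+n^{-\gamma}$ and $z_n-n^{-\gamma}$.

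Finally, let $X$ be $W_1$ or $B_1$. By \eqref{gamma}, \eqref{opc} and Lemma~\ref{words}(a), both $\Gamma(F_n,X)$ and $\Gamma(X,F_n)$ tend to zero in $L^2$. So (iii) follows from \eqref{interp} applied to complex exponentials.
\end{proof}

\subsection{Almost sure behaviour}

\begin{theorem}\label{strong}
Let $(H,f)$ be non-critical. Each of the following holds almost surely.
\begin{itemize}
\item[(i)] $\displaystyle\limsup_{n\to\infty}\frac{F_n-\tau\sqrt{2\log n}}{\sqrt{2\log\log n}}=s$, and the same is true for $-F_n$.
\item[(ii)] The set of limit points of $F_n/\sqrt{2\log n}$ is $[-\tau,\tau]$.
\item[(iii)] If a fixed set $\mathcal N\subset\mathbb N$ has $j^{\beta+o(1)}$ elements in $(2^j,2^{j+1}]$, where $\beta\ge0$, then
\[
\limsup_{n\in\mathcal N}\frac{F_n}{\sqrt{2\log\log n}}=
\begin{cases}\sigma\sqrt{1+\beta},&\beta\le\tau^2/s^2,\\ s+\tau\sqrt\beta,&\beta>\tau^2/s^2 .\end{cases}
\]
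\end{itemize}
\end{theorem}

\begin{remark}
Part (i) and \eqref{KW} give \eqref{levy}. For dyadic partitions, (iii) is a law of the iterated logarithm with the usual constant $\sigma$. The one-dimensional limit law stops determining the answer at the density $\beta=\tau^2/s^2$. The mechanism is that of Derrida's two-level random energy model \cite{De}.
\end{remark}

We need the following standard consequence of Slepian's inequality.

\begin{lemma}\label{slep}
Let $(X_k)$ be a centered Gaussian sequence with unit variances. Suppose that $\sup_k\#\{l:|\E X_kX_l|>\eps\}<\infty$ for each $\eps>0$. Then $\limsup X_k/\sqrt{2\log k}=1$ a.s.
\end{lemma}

\begin{proof}
The upper bound follows from the Borel--Cantelli lemma. From $(J,2J]$ choose greedily at least $c_\eps J$ indices with pairwise correlations at most $\eps$. By Slepian's inequality, their maximum stochastically dominates $\sqrt\eps\,\vartheta+\sqrt{1-\eps}\max_{k\le c_\eps J}\vartheta_k$. So it exceeds $(1-\eps)\sqrt{2\log 2J}$ with probability tending to one. Hence this happens for infinitely many $J$ a.s.
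\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
By Lemma~\ref{comp}, it suffices to compute upper limits of $\widetilde F$ along deterministic subsequences. Statements about $-F_n$ follow by changing the sign of $f$. We call $(2^j,2^{j+1}]$ the $j$th block and put $\ell_j=\sqrt{2\log j}$.

(i) The probabilities $\pr(A_n>\tau\sqrt{2\log n}+1)\le n^{-1}e^{-\sqrt{2\log n}/\tau}$ are summable. By stationarity and the Borell--TIS inequality, for every $\eps>0$ we have a.s.
\begin{equation}\label{Gup}
\sup_{t\in[j,j+1]}|G(t)|\le(1+\eps)s\ell_j\quad\text{for all large }j .
\end{equation}
These two facts give the upper bound.

For the lower bound, note that $|K_1(n,m)|\le C(n\vee m)^{-\delta}$ for distinct primes $n,m$, by \eqref{Kb}. So Lemma~\ref{comp} compares $(A_n)$ along the primes with the independent sequence $(\tau\vartheta_n)$. By Chebyshev's estimate, the $j$th block contains at least $c2^j/j$ primes. Let $n_j$ be the one at which $A_n$ is largest, and let $z_j=\tau\sqrt{2\log2^{j+1}}$. Since $\pr(\tau\vartheta>z_j-\frac12)\ge cj^{-1/2}2^{-j}e^{c\sqrt j}$, for large $j$ we get
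\[
\pr(A_{n_j}\le z_j-1)\le\exp\big(-cj^{-3/2}e^{c\sqrt j}\big)+C2^{-\gamma j}.
\]
Hence a.s.\ $A_{n_j}>\tau\sqrt{2\log n_j}-1$ for all large $j$.

The indices $n_j$ are independent of $G$. Conditionally on them, Lemma~\ref{slep} applies to $G(\log_2n_j)/s$, by the first bound in \eqref{Kb}. Thus $\limsup G(\log_2n_j)/\ell_j=s$. Since $\ell_j\sim\sqrt{2\log\log n_j}$, this proves (i).

(ii) By (i), all limit points lie in $[-\tau,\tau]$. By \eqref{Kb}, $|K_1(n,m)|>\eps$ forces $n/m$ to belong to a finite set depending on $\eps$. So Lemma~\ref{slep} applies to every subsequence of $(A_n/\tau)$. Take $n_k=\lfloor k^v\rfloor$ with rational $v\ge1$. In view of \eqref{Gup}, the upper limit of $\widetilde F_{n_k}/\sqrt{2\log n_k}$ is $\tau/\sqrt v$. The same then holds for $\pm F$, and the numbers $\pm\tau/\sqrt v$ are dense in $[-\tau,\tau]$.

(iii) The upper bound $\sigma\sqrt{1+\beta}$ follows from the Borel--Cantelli lemma. Let $\beta>\tau^2/s^2$. Then the inequalities $x\le1$ and $sx+\tau y\ge s+\tau\sqrt\beta$ imply $x+\sqrt\beta\,y\ge1+\beta$. Hence, for $n$ in the $j$th block,
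\[
\pr\Big(G(\log_2n)\le(1+\eps)s\ell_j,\ \ \widetilde F_n\ge(1+\eps)(s+\tau\sqrt\beta)\ell_j\Big)\le j^{-(1+\eps)^2(1+\beta)}.
\]
This is summable over $\mathcal N$. Together with \eqref{Gup}, it gives the upper bound $s+\tau\sqrt\beta$.

For the lower bound put $(x,y)=\sqrt{1+\beta}\,(s,\tau)/\sigma$ in the first case and $(x,y)=(1,\sqrt\beta)$ in the second. Then $0<x\le1$, $y>0$, $x^2+y^2=1+\beta$, and $sx+\tau y$ is the asserted limit.

Fix $\eps>0$. By \eqref{Kb} we can select $c_\eps J$ well separated blocks with $j\in(J,2J]$, and $J^{\beta+o(1)}$ elements of $\mathcal N$ in each, so that $|K|\le\eps$ between different blocks and $|K_1|\le\eps$ between distinct elements of one block. Let $j(n)$ be the block of $n$. By Slepian's inequality, on the selected set
\[
\max_n\big(\widetilde F_n+\sqrt\eps\,\vartheta''_n\big)\quad\text{stochastically dominates}\quad
\sqrt\eps\,\vartheta+\max_n\big(s\vartheta_{j(n)}+\tau\vartheta'_n\big).
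\]
Let $0<x'<x$. The following statements hold with probability tending to one. At least $J^{1-x^2}$ of the $\vartheta_j$ exceed $x'\ell_J$. The corresponding blocks contain at least $J^{y^2+o(1)}$ selected elements, so one of their $\vartheta'_n$ exceeds $(y-\eps)\ell_J$. Finally, $\max\vartheta_n''\le\sqrt{2+\beta}\,\ell_J$. Therefore the upper limit is a.s.\ at least $sx'+\tau(y-\eps)-O(\sqrt\eps)$. Let $\eps\to0$ and $x'\to x$.
\end{proof}

\subsection{The critical case}

Here the variance of $F_n$ is unbounded, and we do not claim an analogue of \eqref{rect}. The joint limit law and the exact almost sure behaviour are as follows.

\begin{theorem}\label{crit}
Let $H=1-1/(2q)$, where $q\ge2$ and $c_{0q}\ne0$. Put $\varsigma^2=2\,q!\,\alpha^qc_{0q}^2$. As $N\to\infty$, the finite-dimensional distributions of $(F_{\lfloor N^t\rfloor}/\sqrt{\log N})_{t\ge0}$ converge to those of $\varsigma W$. Moreover,
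\[
\limsup_{n\to\infty}\frac{\pm F_n}{\sqrt{2\log n\,\log\log\log n}}=\varsigma\quad\text{a.s.}
\]
\end{theorem}

\begin{remark}
For $H=3/4$ and even $p\ge0$, $r\ge2$, we have $F_n=n^{-1/2}S_n^{3/4,p,r}$ and $\varsigma=3r\mu_p\mu_r/8$. This constant agrees with \cite[(4.2)]{BN} and corrects the one printed in the January 2013 version of \cite{DMS}. On a growing time horizon the critical law has the usual iterated logarithm \cite{APP}.
\end{remark}

\begin{proof}
Write $F_n=c_{0q}T_n+F_n^\circ$, where $T_n=I(u_n)$ and $u_n=n^{-1/2}\sum_{i<n}\zeta_n(i/n)^{\otimes q}$. The sequence $F^\circ$ either vanishes or comes from a non-critical polynomial. So it is bounded in $L^2$ and is $O(\sqrt{\log n})$ a.s. It remains to study $T_n$.

Let $n\ge m$. The covariance $\E[T_nT_m]$ is given by \eqref{avg} with $J=[0,1]$ and $2H-2=-1/q$. We have $\phi\le Cm^{1/q}$ everywhere, and $\phi^q=|t-t'|^{-1}+O(m^{-1}|t-t'|^{-2})$ for $|t-t'|>4/m$. Hence, uniformly in $n\ge m$,
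\begin{equation}\label{ccov}
\E[T_nT_m]=2\,q!\,\alpha^q\log m+O(1).
\end{equation}

Since $\kappa_q=0$, \eqref{haar} gives $u_n-u_{2n}=-\sum_{\om\in\mathcal E_q}u_n^\om$. By Lemma~\ref{words}(a), $\op{u_n-u_{2^jn}}\le Cn^{-\delta}$ for all $j$. Let $X_1,\dots,X_q$ be increments of $B$. The functions $\psi_i(t)=\E[B_tX_i]$ are continuously differentiable, so
\[
\langle u_n,X_1\otimes\dots\otimes X_q\rangle=\frac1n\sum_{k<n}\prod_{i=1}^q n\Delta_k^n\psi_i\longrightarrow\int_0^1\prod_{i=1}^q\psi_i'(t)\,dt .
\]
Thus, as $j\to\infty$, $u_{2^jn}-u_{2^jm}$ tends to zero when tested against finite linear combinations of such products. Such tests determine the operator norms, and we conclude that
\begin{equation}\label{cop}
\op{u_n-u_m}\le Cm^{-\delta}\quad(n\ge m),\qquad\text{in particular}\quad\op{u_n}\le C .
\end{equation}

By \eqref{gamma}, \eqref{opc}, \eqref{ccov} and \eqref{cop},
\[
\big\|\Gamma(T_n,T_m)-2\,q!\,\alpha^q\log m\big\|_2\le C\sqrt{\log 2m},\qquad n\ge m .
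\]
Together with \eqref{interp}, this proves the weak convergence. It also shows that Lemma~\ref{comp} applies, with index $k$ and $\delta=1/2$, to
\[
X_k=T_{2^k}/\sqrt k,\qquad \widetilde X_k=(2\,q!\,\alpha^q\log2)^{1/2}\,W_k/\sqrt k .
\]
The classical law of the iterated logarithm now gives the assertion along $n=2^k$.

Finally, let $T'_n=T_n-T_{2^{\lfloor\log_2n\rfloor}}$. By \eqref{ccov} and \eqref{cop}, its kernel has bounded norm and operator norm $O(n^{-\delta})$. All these kernels have the same order, so every contraction in \eqref{gamma} is $O((n\vee m)^{-\delta})$. Hence Lemma~\ref{comp} compares $(T_n')$ with the Gaussian sequence having the same covariance. The latter has bounded variances. Therefore $T_n'=O(\sqrt{\log n})$ a.s., which is negligible.
\end{proof}

\section{Statistical estimation in the mixed model}\label{sec3}

Consider \eqref{model} with $a,b>0$. Put
\[
V_n=\sum_{i=0}^{n-1}(\Delta_i^nM)^2,\qquad U_n=V_n-V_{2n},\qquad
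\widetilde H_n=\frac12\Big(1+\log_2\frac{U_n}{U_{2n}}\Big),
\]
where $\widetilde H_n$ is defined arbitrarily if the ratio is not positive. For $n=2^k$ this estimator was introduced in \cite{DMS}, where its error was bounded a.s.\ up to a factor $n^\eps$. We can now give the exact rate.

Let $\varrho=2^{|2H-1|}$ and $(x_0,x_1,x_2)=(1,-(1+\varrho)/\sqrt2,\varrho/2)$. Take $f=y^2-1$ if $H<1/2$, and $f=x^2-1$ if $H>1/2$. With the corresponding kernels, define
\[
\sigma_*^2=\sum_{i,j=0}^2x_ix_jK(2^i,2^j),\qquad \tau_*^2=\sum_{i,j=0}^2x_ix_jK_1(2^i,2^j),
\]
and put
\[
\eps_n=\frac1{|2-2^{2-2H}|\log2}\times
\begin{cases}n^{-1/2},&H<1/2,\\ (b/a)^2\,n^{2H-3/2},&H>1/2 .\end{cases}
\]

\begin{theorem}
For $H\in(0,1/2)\cup(1/2,3/4)$ we have $0<\tau_*\le\sigma_*$ and, almost surely,
\[
\limsup_{n\to\infty}\frac{|\widetilde H_n-H|}{\eps_n\sqrt{2\log n}}=\tau_*,\qquad
\limsup_{k\to\infty}\frac{|\widetilde H_{2^k}-H|}{\eps_{2^k}\sqrt{2\log k}}=\sigma_* .
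\]
For $H\in(1/2,3/4)$ the constants are $\sigma_*^2=1+\varrho^2/2$ and $\tau_*^2=2/3+\varrho/4+\varrho^2/3$.
\end{theorem}

\begin{proof}
Let $F_n^{p,r}=n^{-1/2}S_n^{H,p,r}$. Then
\[
V_n=a^2n^{1-2H}+b^2+a^2n^{1/2-2H}F_n^{0,2}+2ab\,n^{-H}F_n^{1,1}+b^2n^{-1/2}F_n^{2,0}.
\]
By Theorem~\ref{strong}, the three sequences $F^{p,r}_n$ are $O(\sqrt{\log n})$ a.s. With $v=2^{2H-1}$ we obtain $vU_{2n}\sim a^2(1-1/v)n^{1-2H}$ and, for large $n$,
\[
\widetilde H_n-H=\frac12\log_2\Big(1+\frac{V_n-(1+v)V_{2n}+vV_{4n}}{vU_{2n}}\Big).
\]
The deterministic terms cancel in the numerator. The dominant random term comes from $F^{0,2}$ if $H<1/2$ and from $F^{2,0}$ if $H>1/2$; the others are smaller by a power of $n$. Hence a.s.
\[
|\widetilde H_n-H|=(1+o(1))\,\eps_n\,|F_n^*+o(1)|,\qquad F_n^*=x_0F_n+x_1F_{2n}+x_2F_{4n}.
\]

The sequence $F^*$ has the form \eqref{series}, with one short-range word and $d_{\om j}=x_j$. By \eqref{Kser}, its constants $\sigma,\tau$ are $\sigma_*,\tau_*$. The proofs of \eqref{Kb}, \eqref{rect} and Theorem~\ref{strong}(ii) need only this form and the positivity of $\tau$.

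To check positivity, note that the spectral kernel of the $j$th term in \eqref{series} contains the factor $\sum_{i<2^j}e^{\mathrm i\,iz/2^j}$. For $j\ge1$ this factor vanishes at $z=2\pi$. Since $x_0\ne0$, Fatou's lemma again bounds the spectral density from below near $2\pi$, so $\tau_*>0$.

The first limit now follows from Theorem~\ref{strong}(ii). The second follows from Lemmas~\ref{comp} and~\ref{slep}, because by \eqref{Kb} the correlations along $n=2^k$ decay geometrically. The explicit constants are obtained by substituting \eqref{KW}.
\end{proof}

\end{document}
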